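# Convergence Rate Limits for Pitot-Aided Riccati Observers, with a Sharp Bound in Steady Turns

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how fast the Pitot-aided Riccati observer of Nyoba Tchonkeu, Berkane and Hamel can be made to converge by choosing its constant weights $Q$ and $S$. For a single probe in a persistently exciting steady turn, the six observer poles are shown to obey an exact sum rule. As a result, the best exponential rate over all $Q$ and all block-diagonal $S$ equals the turn rate, and an optimal tuning is given in closed form. On an explicit flight with turns in alternating directions, the same value is optimal over all positive definite weights. For block-diagonal weights, the steady-turn bound extends to the sampled observer up to a discretization term. For general flights with bounded angular velocity and acceleration, a bound with a non-sharp constant is proved for block-diagonal weights that are aligned with the probe and have bounded anisotropy. Finally, the zero-sideslip pseudo-measurement is shown to remove the limit in generic steady turns.

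## I. INTRODUCTION

An attitude and air velocity estimator must recover quickly from a poor initialization or a sensor outage. When the full body-frame velocity is measured, globally convergent tilt observers are available whose speed is set by their gains [3], [4]. Small fixed-wing vehicles usually measure only one component of the air velocity, with a Pitot tube. For this case, Oliveira et al. [2] gave a locally convergent observer. Nyoba Tchonkeu, Berkane and Hamel [1] then obtained global uniform exponential convergence of the air velocity and tilt estimates under persistent excitation (PE), using a Riccati observer. They note that the rate is tuned through the weights $Q$ and $S$, but do not determine which rates can be reached.

General stability and observability results [5]–[7] guarantee a positive rate and do not answer this question. It is classical that optimal gains cannot produce every pole pattern [8], [10]. It is also classical that, for fixed $S$ and $Q\to0$, some filter poles approach system zeros, which limit performance [9], [11]. These zeros move with $S$, however, so this gives no bound that is uniform over the weights. Other designs achieve any prescribed speed with exact data, through exponential forgetting [12] or algebraic reconstruction [13]. We know of no earlier determination of the best rate of a Pitot-aided Riccati observer.

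The present paper provides one for steady turns, and partial answers beyond them.

- With one probe in a PE steady turn of angular velocity $\omega$, the best rate over block-diagonal weights is exactly $|\omega|$, that is, one factor $e$ per radian of turn (Theorem 1).
- On one explicit PE flight, the turn rate is the best rate over *all* weights allowed in [1] (Corollary 1).
- On general smooth flights, a bound of the same kind holds, with a non-sharp constant, for a class of weights containing the experimental tuning of [1] (Theorem 2).
- In a PE steady turn, the air velocity error variance caused by noise in the tilt dynamics grows at least as the fifth power of the rate, for every constant single-probe gain (Proposition 2).
- The zero-sideslip pseudo-measurement, used in [1] to relax the excitation requirement, also removes the rate limit in generic steady turns (Theorem 3).

The main tool is a sum rule for the poles, which we extract from the classical return-difference identity.

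## II. PRELIMINARY MATERIAL

We write $|\cdot|$ for the Euclidean and spectral norms, $^*$ for the conjugate transpose, and $e_1,e_2,e_3$ for the canonical basis. The matrix $u^\times$ is defined by $u^\times v=u\times v$.

The *rate* of $\dot e=F(t)e$ is the supremum of the numbers $\mu$ for which there is a constant $c$ such that all solutions satisfy
$$|e(t)|\le c\,e^{-\mu(t-\tau)}|e(\tau)|,\qquad t\ge\tau\ge0 .$$
If $F(t)\to F_\infty$, the rate is $-\max_j\operatorname{Re}s_j$, where the $s_j$ are the eigenvalues of $F_\infty$.

Consider the Riccati equation
$$\dot P=AP+PA^\top-PC^\top Q^{-1}CP+S,\qquad K=PC^\top Q^{-1},\tag{1}$$
with $P(0),Q,S>0$. We use the following standard facts [9]. If $(A,C)$ is constant and observable, then $P(t)$ converges to the stabilizing solution of the algebraic equation. By monotonicity of the flow, the convergence is uniform for $P(0)$ in compact sets. Let $K_\infty$ be the limit gain, $d(s)=\det(sI-A+K_\infty C)$ and $H(s)=C(sI-A)^{-1}$. Then
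$$\frac{d(s)\,d(-s)}{\det(sI-A)\det(-sI-A)}=\det\!\big(I+Q^{-1}H(s)SH(-s)^\top\big).\tag{2}$$
The roots of $d$ are called the *poles*. By (2), the roots of $d(s)d(-s)$ depend continuously on $S$, including in the limit of singular $S$.

The discrete-time analogue for a scalar output is as follows [12]. The poles $\zeta_j$ of the stationary Kalman filter lie in the open unit disc, and for some $c>0$,
$$Q+H(\zeta)SH(\zeta)^*=c\,\frac{\prod_j|\zeta-\zeta_j|^2}{|\det(\zeta I-A)|^2},\qquad|\zeta|=1.\tag{3}$$

## III. PROBLEM DESCRIPTION

Let $R\in\mathrm{SO}(3)$ be the attitude, with $\dot R=R\omega^\times$. Let $V_a$ be the body-frame air velocity and $\mathbf a$ the specific acceleration. We absorb the gravity constant into the tilt by setting $z=gR^\top e_3$. This only multiplies the blocks of $S$ by positive scalars. In constant wind, $x=(V_a,z)$ satisfies [1]
$$\dot x=A(t)x+\begin{bmatrix}\mathbf a\\0\end{bmatrix},\quad y_p=Cx,\qquad A=\begin{bmatrix}-\omega^\times&I_3\\0&-\omega^\times\end{bmatrix},\quad C=\begin{bmatrix}B^\top&0\end{bmatrix}.$$
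A single probe corresponds to a unit vector $B=b$. A forward probe with the zero-sideslip pseudo-measurement corresponds to $B=[e_1\ e_2]$.

The observer of [1] uses the gain (1) with constant weights, and its error obeys
$$\dot{\tilde x}=(A(t)-K(t)C)\,\tilde x.\tag{4}$$
The flight is PE if, for some $\bar\delta,\bar\mu>0$ and all $t$,
$$\frac1{\bar\delta}\int_t^{t+\bar\delta}RBB^\top R^\top ds\ge\bar\mu I_3 .$$
If, in addition, $\omega$ is continuous and bounded, then $P$ and $P^{-1}$ are bounded and the rate $\lambda$ of (4) is positive [1, Lemma 1], [5]. The objective is to find how large $\lambda$ can be made.

We partition $S$ and define $\chi\in\mathbb R^3$ by
$$S=\begin{bmatrix}S_V&S_{Vz}\\S_{Vz}^\top&S_z\end{bmatrix},\qquad\chi^\times=S_{Vz}-S_{Vz}^\top .$$
The weights are *block-diagonal* if $S_{Vz}=0$, as in the experiments of [1]. For a single probe we take $Q=1$, since a common scaling of $P,Q,S$ leaves $K$ unchanged.

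A *steady turn* is a flight with constant $\omega\ne0$. We denote its rate by $\lambda(\omega)$ and write $\Omega=|\omega|$ and $k=\omega/\Omega$. Choose an orthonormal basis $(k,f_1,f_2)$ with $f_2=k\times f_1$ and
$$b=\sin\theta\,k+\cos\theta\,f_1 .$$
For a forward probe and a vertical axis, $|\theta|$ is the magnitude of the pitch angle.

Over one revolution, the mean of $Rbb^\top R^\top$ has eigenvalues $\sin^2\theta$, $\frac12\cos^2\theta$ and $\frac12\cos^2\theta$. Hence the turn is PE exactly when $\sin\theta\cos\theta\neq0$, and $(A,C)$ is then observable.

We may normalize $\Omega=1$ by replacing $t$, $z$, $S_V$, $S_{Vz}$, $S_z$ with $\Omega t$, $z/\Omega$, $S_V/\Omega^2$, $S_{Vz}/\Omega^3$, $S_z/\Omega^4$.

## IV. LIMITS ON THE CONVERGENCE RATE

### A. Single Probe in a Steady Turn

Let $M(s)=sI_3+\omega^\times$ and $m(s)=\det M(s)=s(s^2+\Omega^2)$. Then
$$\det(sI-A)=m^2,\qquad H=B^\top\begin{bmatrix}M^{-1}&M^{-2}\end{bmatrix}.$$
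For a single probe with poles $s_1,\dots,s_6$, identity (2) at $s=i\nu$ reads
$$\Phi(\nu):=1+H(i\nu)SH(i\nu)^*=\frac{\prod_{j}(\nu^2+s_j^2)}{\nu^4(\nu^2-\Omega^2)^4}.\tag{5}$$
The vector $w=(f_1+if_2)/\sqrt2$ satisfies $\omega^\times w=-i\Omega w$. Therefore
$$M(i\nu)^{-l}=\frac{kk^\top}{(i\nu)^l}+\frac{ww^*}{(i(\nu-\Omega))^l}+\frac{\bar ww^\top}{(i(\nu+\Omega))^l}.\tag{6}$$
Thus $\Phi$ has a pole of order four at $\nu=\Omega$. The key observation is that its term of order three depends on the weights only through $\chi$.

**Lemma 1 (sum rule).** *For a single probe in a PE steady turn and any $Q,S>0$,*
$$\sum_{j=1}^6\frac{\Omega^2-s_j^2}{\Omega^2+s_j^2}=\frac{2\,\chi^\top\omega}{\operatorname{tr}S_z-k^\top S_zk}.\tag{7}$$

*Proof.* Put $\nu=\Omega+\delta$. By (6),
$$(i\delta)^2H(i\nu)=\frac{\cos\theta}{\sqrt2}\begin{bmatrix}i\delta\,w^*&w^*\end{bmatrix}+O(\delta^2).$$
Consequently,
$$\delta^4\Phi(\Omega+\delta)=\frac{\cos^2\theta}2\Big(w^*S_zw-2\delta\operatorname{Im}(w^*S_{Vz}w)\Big)+O(\delta^2).$$
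Here $2w^*S_zw=\operatorname{tr}S_z-k^\top S_zk>0$ and $2\operatorname{Im}(w^*S_{Vz}w)=f_1^\top\chi^\times f_2=-\chi^\top k$. The logarithmic derivative of $(\nu-\Omega)^4\Phi(\nu)$ at $\Omega$ is therefore
$$\frac{2\chi^\top k}{\operatorname{tr}S_z-k^\top S_zk}.$$
By the right side of (5), the same derivative equals
$$\sum_{j=1}^6\frac{2\Omega}{\Omega^2+s_j^2}-\frac4\Omega-\frac4{2\Omega}.$$
Equating the two expressions and multiplying by $\Omega$ gives (7). ∎

**Theorem 1.** *Consider a single probe in a PE steady turn.*

1. *If $\chi^\top\omega\ge0$, and in particular if $S$ is block-diagonal, then $\lambda(\omega)\le\Omega$. Equality holds only if all six poles equal $-\Omega$.*

2. *In the basis $(k,f_1,f_2)$, let $D=\operatorname{diag}(\sin\theta,\cos\theta,\cos\theta)^{-1}$. The weights $Q=1$, $S_{Vz}=0$,*
$$S_V=10\,\Omega^2D\begin{bmatrix}1&-1&0\\-1&2&0\\0&0&2\end{bmatrix}D,\qquad S_z=\Omega^4D\begin{bmatrix}1&0&0\\0&8&0\\0&0&8\end{bmatrix}D\tag{8}$$
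*place all six poles at $-\Omega$, both for $\omega$ and for $-\omega$. Hence*
$$\max_{\substack{Q,S>0\\S_{Vz}=0}}\lambda(\omega)=\max_{Q,S>0}\ \min\{\lambda(\omega),\lambda(-\omega)\}=|\omega|.\tag{9}$$

3. *The sign condition in part 1 cannot be dropped: $\sup_{Q,S>0}\lambda(\omega)=\infty$.*

*Proof.* 1) Taking real parts in (7) gives
$$\sum_{j=1}^6\frac{\Omega^4-|s_j|^4}{|\Omega^2+s_j^2|^2}\ge0.\tag{10}$$
Some pole therefore has $|s_j|\le\Omega$, so $\lambda\le\Omega$. If $\lambda=\Omega$, every term in (10) is nonpositive, hence zero. Then $|s_j|=\Omega$ and $\operatorname{Re}s_j\le-\Omega$, which forces $s_j=-\Omega$.

2) Take $\Omega=1$. In the basis $(k,f_1,f_2)$,
$$\begin{aligned}m\,b^\top M^{-1}D&=\big(s^2+1,\ s^2,\ s\big),\\ m^2\,b^\top M^{-2}D&=\big((s^2+1)^2,\ s^2(s^2-1),\ 2s^3\big).\end{aligned}\tag{11}$$
Both matrices in (8) are positive definite. With $q=\nu^2$, substitution in (5) yields
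$$\begin{aligned}\prod_j(q+s_j^2)&=q^2(1-q)^4+10\,q(1-q)^2(1+q)^2\\&\quad+(1-q)^4+8q^2(1+q)^2+32q^3\\&=(1+q)^6 .\end{aligned}$$
The first term comes from $Q$, the second from $S_V$, and the last three from $S_z$. Since the poles are stable, they all equal $-1$.

Reversing $\omega$ while keeping the basis changes only the signs of the third entries in (11). This leaves the computation unchanged. Finally, for any $S$, one of $\pm\omega$ satisfies the condition in part 1. This proves (9).

3) By observability, there is $G\in\mathbb R^6$ with $H(s)G=1/m(s)^2$. For $S=\rho GG^\top$, the polynomial $d(s)d(-s)$ given by (2) is $m^4+\rho$. As $\rho\to\infty$, its roots satisfy $s^{12}\sim-\rho$, so $|\operatorname{Re}s|\to\infty$ for each of them. Adding a sufficiently small multiple of $I_6$ makes $S$ positive definite. ∎

The slow mode is always present in the tilt error. Indeed, suppose an eigenvector of $A-K_\infty C$ had zero tilt component. Then either its output or the tilt block of $K_\infty$ would vanish, and each case gives a pole on the imaginary axis.

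The correlation caused by isotropic gyro noise does not help either. It makes $S_{Vz}$ proportional to $V_a^\times(z^\times)^\top$, so that $\chi$ is parallel to $z\times V_a$. In a steady turn about the vertical, this gives $\chi^\top\omega=0$.

Part 3 requires weights matched to the direction of the turn. A single flight containing both directions therefore limits every tuning.

**Corollary 1.** *Let $\omega_0$ define a PE steady turn for a single probe. Let $\omega(t)=\varsigma(t)\omega_0$, where $\varsigma$ is smooth, $|\varsigma|\le1$, and $\varsigma=(-1)^j$ on $[j^2+1,(j+1)^2]$ for $j\geq1$. This flight is PE, and the maximum of its rate over all $Q,S,P(0)>0$ is $|\omega_0|$.*

*Proof.* Every sufficiently long window contains a full revolution at constant angular velocity, which gives PE. Hence $P(t)$ stays in a compact set of positive definite matrices.

Let $F_\pm$ be the stationary error matrices for $\pm\omega_0$. For each $\epsilon>0$, the matrix in (4) is within $\epsilon$ of the corresponding $F_\pm$ on $[j^2,(j+1)^2)$, except during an initial period whose length is bounded independently of $j$.

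Suppose (4) satisfies the decay estimate with constants $c,\mu$. Apply it to the last $T$ seconds of the $j$th interval, and let $j\to\infty$ through even and through odd values. This gives $|e^{F_\pm T}|\le ce^{-\mu T}$ for every $T$. Hence $\mu\le\min\lambda(\pm\omega_0)$.

Conversely, let $\mu<\min\lambda(\pm\omega_0)$. For small $\epsilon$, Gronwall's inequality gives the decay estimate within each interval, with a constant $c\geq1$ independent of $j$. A window of length $T$ meets at most $\sqrt T+2$ intervals, so its transition matrix has norm at most $c^{\sqrt T+2}e^{-\mu T}$.

The rate thus equals $\min\lambda(\pm\omega_0)$, and (9) concludes the proof. ∎

At small pitch, the optimal weights (8) are strongly anisotropic. The next result shows that this is unavoidable.

**Proposition 1.** *For a single probe in a PE steady turn, let $S$ be block-diagonal and let $\kappa_z$ be the condition number of $S_z$. Then*
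$$\lambda(\omega)^2\le\tfrac{27}4\sqrt{\kappa_z}\,|\tan\theta|\,\Omega^2 .$$
*For $\kappa_z=1$, the order $\Omega\sqrt{|\theta|}$ is attained as $\theta\to0$.*

*Proof.* Take $\Omega=1$. Since $|s_j|\ge\lambda$,
$$|d(i\nu)|^2=\prod_j|\nu^2+s_j^2|\le d(0)^2\,(1+\nu^2/\lambda^2)^6.\tag{12}$$
Let $\sigma$ be the smallest eigenvalue of $S_z$. By (5) and (11),
$$|d(i\nu)|^2\ge\sigma\nu^4\cos^2\theta,\qquad d(0)^2=k^\top S_zk\,\sin^2\theta\le\kappa_z\sigma\sin^2\theta .$$
Choosing $\nu^2=\lambda^2/2$ in (12) gives the bound.

For the last claim, take $S_V=I_3$ and $S_z=\sigma I_3$, and let $\sigma\to\infty$. Four roots of $d(s)d(-s)$ satisfy $s^4\sim-\sigma$. With $q=-s^2$, the other eight tend to the roots of
$$\sin^2\theta\,(1-q)^4+\cos^2\theta\,q^2(q^2+6q+1).$$
As $\theta\to0$, these satisfy $q\sim\pm i\theta$ or $q\to-3\pm2\sqrt2<0$. The limiting rate is therefore asymptotic to $\sqrt{|\theta|/2}$. ∎

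### B. Single Probe on General Flights

For a general flight there are no poles, and we use an exponentially weighted estimate of Carleman type instead. Let $n=Rb$ be the inertial direction of the probe. Note that $|\ddot n|\le|\omega|^2+|\dot\omega|$.

**Theorem 2.** *Let $\omega$ be continuously differentiable, with $|\ddot n|\le\bar\Omega^2$ for all $t$. Let $S$ be block-diagonal, and assume that for some $a,c>0$ and $\kappa\ge1$,*
$$S_Vb=ab,\qquad S_zb=cb,\qquad|S_V|\le\kappa a,\qquad|S_z|\le\kappa c .$$
*If all solutions of (4) are $O(e^{-\mu t})$, then*
$$\mu\le c_0\sqrt\kappa\,\bar\Omega ,$$
*where $c_0$ is an absolute constant. In particular, the bound is independent of $a$, $c$, $Q$ and $P(0)$.*

The experimental tuning of [1] has $\kappa=1$. The proof gives $c_0=4800$, and we make no attempt to optimize this value. The linear dependence on $\bar\Omega$ is optimal, as one sees by rescaling time in a PE steady turn with scalar blocks.

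*Proof.* Assume $\mu>0$ and $Q=1$. We express all vectors and matrices in the inertial frame. There $A$ becomes $\bar A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix}$, $C^\top C$ becomes $\Gamma=\operatorname{diag}(nn^\top,0)$, and the weights become $\bar S_V=RS_VR^\top$ and $\bar S_z=RS_zR^\top$.

*Step 1: decaying solutions of the Hamiltonian system.* Dropping the quadratic term in (1) gives $|P(t)|=O(1+t^3)$. The matrix $P^{-1}$ is bounded, because $y=\operatorname{tr}P^{-1}$ satisfies
$$\dot y\le1+2y-\lambda_{\min}(S)\,y^2/6 .$$
Since $\tilde x^\top P^{-1}\tilde x$ is nonincreasing, the transition matrix of (4) satisfies $|\Psi(s,t)|=O(1+s^{3/2})$ for $s\ge t$.

For each solution $\tilde x$, define
$$\begin{bmatrix}\xi\\\eta\end{bmatrix}(t)=-\int_t^\infty\Psi(s,t)^\top\Gamma(s)\tilde x(s)\,ds,\qquad\begin{bmatrix}v\\\bar z\end{bmatrix}=\tilde x+P\begin{bmatrix}\xi\\\eta\end{bmatrix}.$$
Differentiating and using (1) gives
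$$\dot v=\bar z+\bar S_V\xi,\quad\dot{\bar z}=\bar S_z\eta,\quad\dot\xi=nu,\quad\dot\eta=-\xi,\qquad u:=n^\top v.\tag{13}$$
The map $\tilde x\mapsto(v,\bar z,\xi,\eta)$ is linear and injective. We thus obtain a six-dimensional space of solutions of (13), all of which are $O(e^{-\mu't})$ for every $\mu'<\mu$.

Put $\alpha=n^\top\eta$. Fix a nonzero solution in this space for which $\alpha,\dot\alpha,u,\dot u$ all vanish at $t=0$.

*Step 2: choice of the weight.* Factor
$$\mathcal P(\zeta):=\zeta^4-a\zeta^2+c=(\zeta^2-r_1^2)(\zeta^2-r_2^2),$$
with $|r_1|\le|r_2|$ and $|\arg r_j|\le\pi/4$. For at least one $\gamma\in\{\mu/2,\mu/8,\mu/32\}$, neither $\operatorname{Re}r_j$ lies in $(\gamma/2,2\gamma)$.

Replace $t,\bar z,\xi,\eta$ by $\gamma t,\bar z/\gamma,\gamma\xi,\gamma^2\eta$. This preserves (13), with $\bar S_V$ and $\bar S_z$ divided by $\gamma^2$ and $\gamma^4$. We may therefore take $\gamma=1$ and $|\ddot n|\le\epsilon^2$, where $\epsilon$ is the original ratio $\bar\Omega/\gamma$. It suffices to derive a contradiction from $150\sqrt\kappa\,\epsilon<1$.

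On the line $\operatorname{Re}\zeta=-1$, we have $|\zeta\pm r_j|\ge|1-\operatorname{Re}r_j|\ge|r_j|/3$. Hence also $|\zeta\pm r_j|\ge|\zeta|/4$. It follows that
$$625\,|\mathcal P(\zeta)|\ge(|\zeta|^2+|r_1|^2)(|\zeta|^2+|r_2|^2).\tag{14}$$
Let $\|f\|^2=\int_0^\infty e^{2t}|f|^2dt$. All such norms below are finite. For functions tending to zero, Young's inequality gives $\|f\|\le\|\dot f\|$.

*Step 3: the components across the probe.* Let the columns of $N(t)\in\mathbb R^{3\times2}$ be an orthonormal basis of $n^\perp$, transported by $\dot N=-n\beta^\top$ with $\beta=N^\top\dot n$. Then $\ddot n=N\dot\beta-|\beta|^2n$, so $|\beta|\le\epsilon$ and $|\dot\beta|\le\epsilon^2$. For any vector $p$, write $p_0=n^\top p$ and $p_\perp=N^\top p$.

Consider decaying functions satisfying $\dot p=r+\phi$, $\dot r=\psi$ and $\phi_0=0$. With $\varrho=r_\perp+\beta p_0$, differentiation gives
$$\begin{aligned}\dot\varrho&=\psi_\perp+\dot\beta p_0+\beta\beta^\top p_\perp,\\ \dot p_\perp&=\varrho+\phi_\perp-2\beta p_0,\\ \ddot p_0-\psi_0&=\beta^\top(2\varrho+\phi_\perp-3\beta p_0)+\dot\beta^\top p_\perp .\end{aligned}$$
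The first two lines imply
$$\|\varrho\|\le\|\psi_\perp\|+\epsilon^2(\|p_0\|+\|p_\perp\|),\qquad\|p_\perp\|\le\|\varrho\|+\|\phi_\perp\|+2\epsilon\|p_0\| .$$
Put $E=\|\psi_\perp\|+\|\phi_\perp\|+\epsilon\|p_0\|$. Since $\epsilon<1/150$, we obtain
$$\|p_\perp\|,\ \|r_\perp\|\le3E,\qquad\|\ddot p_0-\psi_0\|\le4\epsilon E.\tag{15}$$

First apply (15) to $(p,r,\phi,\psi)=(\eta,-\xi,0,-nu)$. This gives $\|\eta_\perp\|,\|\xi_\perp\|\le3\epsilon\|\alpha\|$ and
$$f:=\ddot\alpha+u,\qquad\|f\|\le4\epsilon^2\|\alpha\|.\tag{16}$$
Next apply it to
$$(p,r,\phi,\psi)=\big(v,\ \bar z+a\xi,\ (\bar S_V-aI_3)\xi,\ \bar S_z\eta+anu\big).$$
By hypothesis, $\phi_0=0$, $|\phi_\perp|\le\kappa a|\xi_\perp|$ and $|\psi_\perp|\le\kappa c|\eta_\perp|$. Hence
$$h:=\ddot u-au-c\alpha,\qquad\|h\|\le4\epsilon^2\big(\|u\|+3\kappa(a+c)\|\alpha\|\big).\tag{17}$$

*Step 4: the components along the probe.* The initial values vanish, so the Laplace transforms satisfy
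$$\mathcal P\hat\alpha=(\zeta^2-a)\hat f-\hat h,\qquad\mathcal P\hat u=c\hat f+\zeta^2\hat h .$$
Put $L_j=1+|r_j|^2$ and $X=L_1\|\alpha\|+\|u\|$. Note that $a\le2|r_2|^2$, $c=|r_1r_2|^2$ and $a+c\le L_1L_2$. Plancherel's theorem on $\operatorname{Re}\zeta=-1$, together with (14), (16) and (17), gives
$$X\le625\big(3\|f\|+2\|h\|/L_2\big)\le625\,(12+24\kappa)\,\epsilon^2X\le150^2\kappa\,\epsilon^2X .$$
Thus $X=0$ and $u=0$. By (13) and the decay at infinity, $\xi$, $\eta$, $\bar z$ and $v$ vanish in turn. This contradicts Step 1. ∎

### C. Exceeding the Limit

A higher rate can always be obtained in a PE steady turn by direct pole placement. Doing so amplifies inertial noise, even when the Pitot measurement is perfect.

**Proposition 2.** *For a single probe in a PE steady turn, let $K\in\mathbb R^6$ be any constant gain with rate $\lambda>0$. Let the only disturbance be white noise of unit intensity entering the $\tilde z$-equation along $f_1$. Then, in the stationary regime,*
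$$\mathbb E\,(k^\top\tilde V_a)^2\ge\frac3{512}\,\frac{\lambda^5}{\Omega^8}\cot^2\theta .$$

*Proof.* Take $\Omega=1$ and write $K=(K_V,K_z)$. The characteristic polynomial is
$$d=m^2\big(1+b^\top M^{-1}K_V+b^\top M^{-2}K_z\big).$$
Expanding at zero gives $d(0)=k^\top K_z\sin\theta$ and $d'(0)=k^\top K_V\sin\theta$.

By (11), the transfer function from the noise to $b^\top\tilde V_a$ is $\cos\theta\,s^2(s^2-1)/d(s)$. Projecting the error equations on $k$ gives
$$s^2k^\top\tilde V_a=-(k^\top K_z+s\,k^\top K_V)\,b^\top\tilde V_a .$$
The transfer function to $k^\top\tilde V_a$ is therefore
$$-\cot\theta\,\frac{(d(0)+d'(0)s)(s^2-1)}{d(s)} .$$
Inequality (12) holds for any gain of rate $\lambda$. So the variance is at least
$$\frac{\cot^2\theta}{2\pi}\int_{\mathbb R}\frac{\nu^4\,d\nu}{(1+\nu^2/\lambda^2)^6}=\frac3{512}\lambda^5\cot^2\theta .\qquad∎$$

Additional independent noises can only increase this variance.

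The other way past the limit is to add the zero-sideslip output, for which Theorem 1 has no analogue.

**Theorem 3.** *Let $B=[e_1\ e_2]$, and let $\omega$ be constant with $\omega_3\ne0$ and $(\omega_1,\omega_2)\ne0$. For every $L>0$, there is a block-diagonal $S>0$ such that, with $Q=I_2$, both $\lambda(\omega)$ and $\lambda(-\omega)$ exceed $L$. If $\omega_1=0$, then $S$ can be taken diagonal.*

*Proof.* The eigenvectors of $A$ are $(k,0)$, $(w,0)$ and $(\bar w,0)$. None lies in $\ker C$, so the pair is observable.

Let $u$ be the unit vector along $(\omega_1,\omega_2,0)$. Let $U=[U_1\ U_2]$ have orthonormal columns with $U_1\times U_2=u$. Take first $S=\operatorname{diag}(0,\rho UU^\top)$, and put $T(s)=B^\top M(s)^{-2}U$. The cofactor formula gives
$$m^2\det T=u^\top M^2e_3=(u^\top\omega)\,\omega_3=:c_1\neq0 ,$$
because $u$ is orthogonal to both $e_3$ and $\omega\times e_3$.

By (2), the polynomial $d(s)d(-s)$ equals
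$$m^4+\rho\,p_8(s)+\rho^2c_1^2,\qquad p_8=m^4\operatorname{tr}\big(T(s)T(-s)^\top\big).$$
Here $p_8$ is monic of degree eight, since $\operatorname{tr}(B^\top UU^\top B)=1$.

Let $\rho\to\infty$. The substitution $s=\rho^{1/8}y$ shows that eight roots satisfy $s^8\sim-\rho c_1^2$. The substitution $s=\rho^{1/4}y$ shows that the other four satisfy $s^4\sim-\rho$. All twelve therefore have $|\operatorname{Re}s|\to\infty$. The same holds for $-\omega$ with the same $S$.

Adding a sufficiently small multiple of $I_6$ makes $S$ positive definite. If $\omega_1=0$, then $UU^\top=\operatorname{diag}(1,0,1)$. ∎

The same computation shows that one diagonal tuning serves both the left and the right banked turn, $\omega=\Omega(0,\sin\varphi,\pm\cos\varphi)$ with $0<\varphi<\pi/2$.

### D. Discrete-Time Implementation

In a steady turn, Algorithm 1 of [1] propagates at the IMU period $T_s$ with
$$A_d=\begin{bmatrix}\phi&T_sI_3\\0&\phi\end{bmatrix},\qquad\phi=e^{-\omega^\times T_s},\qquad S_d=T_sS .$$
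Suppose a Pitot update occurs every $N$ steps, and let $T_p=NT_s$. The result is the Kalman filter for the transition matrix $A_d^N$ and the process weight $\sum_{l=0}^{N-1}A_d^lS_d(A_d^l)^\top$. With $\zeta_j$ its stationary poles, the rate is $\lambda_d=-T_p^{-1}\log\max_j|\zeta_j|$.

**Proposition 3.** *For a single probe in a PE steady turn with $\Omega T_p<\pi/2$, every $Q>0$ and every block-diagonal $S>0$ give*
$$\lambda_d<\frac1{T_p}\log\frac{1+\tan(\Omega T_p/2)}{1-\tan(\Omega T_p/2)}=\Omega\Big(1+\tfrac16(\Omega T_p)^2+O\big((\Omega T_p)^4\big)\Big).$$

*Proof.* Let $\zeta_0=e^{i\Omega T_p}$. The matrix $A_d^N$ has the double eigenvalues $1,\zeta_0,\bar\zeta_0$ and the same eigenvectors as $A$. The sampled pair is therefore observable.

Let $Z=\zeta I_3-\phi^N$. The left side of (3) is $\Phi_d=Q+\sum_lH_lS_dH_l^*$, where
$$H_l=b^\top\begin{bmatrix}\phi^lZ^{-1}&\ T_s\phi^{l-1}Z^{-2}\big(l\zeta I_3+(N-l)\phi^N\big)\end{bmatrix}.$$
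Put $\zeta=\zeta_0e^{i\delta}$. The first block of $(\zeta-\zeta_0)^2H_l$ is $O(\delta)$. The second is a nonzero constant times $(l\zeta+(N-l)\zeta_0)w^*$, up to $O(\delta^2)$. Moreover, $|l\zeta+(N-l)\zeta_0|^2=N^2+O(\delta^2)$. Since $S$ is block-diagonal, $|\zeta-\zeta_0|^4\Phi_d$ has zero logarithmic derivative at $\zeta_0$.

Now substitute
$$\zeta=\frac{1+iy}{1-iy},\qquad\zeta_j=\frac{1+\sigma_j}{1-\sigma_j},\qquad y_0=\tan\frac{\Omega T_p}2 .$$
By (3), $|\zeta-\zeta_0|^4\Phi_d$ is proportional to
$$\frac{\prod_j(y^2+\sigma_j^2)}{y^4(y+y_0)^4(1+y^2)^2} .$$
Setting its logarithmic derivative at $y_0$ to zero gives
$$\sum_{j=1}^6\frac{y_0^2-\sigma_j^2}{y_0^2+\sigma_j^2}=\frac{4y_0^2}{1+y_0^2}>0 .$$
As in (10), some $|\sigma_j|<y_0$. The corresponding pole satisfies $|\zeta_j|>(1-y_0)/(1+y_0)$. ∎

## V. NUMERICAL ILLUSTRATION

This section evaluates the bounds for a forward probe in a standard-rate turn, $\Omega=3^\circ/\mathrm s$, at a pitch of $3^\circ$. No simulation or flight data are involved.

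By Theorem 1, the slowest time constant is at least $19$ s for every block-diagonal tuning. If $S_z$ is a multiple of the identity, as in [1], Proposition 1 raises this bound to $32$ s. Sampling the probe at $50$ Hz changes the first bound by less than one part in a million.

Suppose instead that a time constant of $2$ s is imposed by pole placement. In the model of Proposition 2, let the unit tilt vector be disturbed by noise of density $10^{-4}\ \mathrm{rad}/\sqrt{\mathrm s}$. The root-mean-square error in vertical air velocity then exceeds $33$ m/s, whichever constant gain is used.

## VI. CONCLUSION

We determined the best convergence rate of the single-probe Riccati observer in persistently exciting steady turns. For block-diagonal weights it equals the turn rate, and on a flight with alternating turns this value is optimal among all weights. The limit follows from a sum rule for the poles, which has a counterpart for the sampled observer. The zero-sideslip pseudo-measurement removes the limit in generic steady turns.

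For general flights, the bound obtained here has a non-sharp constant and requires block-diagonal weights aligned with the probe. The best constant remains open, as does the question of whether the dependence on the anisotropy $\kappa$ is necessary.
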